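# Noncompliance can identify the probability of benefit: optimal numbers of arms and subjects in imperfect randomized studies

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial with perfect compliance generally only bounds the probability that an individual benefits from treatment, and noncompliance is expected to widen the bounds. We determine how much an imperfect trial can reveal when the analyst assumes only that assignment is a valid instrument. For an ordinal outcome with $K$ levels, we give a pattern of noncompliance in $\lceil\log_2K\rceil+2$ arms under which the sharp bounds are a single point, whatever the joint distribution of the potential outcomes. The pattern need not be assumed, because it is equivalent to one linear equation in the observable probabilities. At every joint distribution with full support, this number of arms is optimal to within two, whereas exactly $K$ arms are needed if there are no defiers. For a continuous outcome, the best bound from $L$ arms misses the truth by order $2^{-L}$, and by order $1/L$ without defiers. The shortest honest confidence interval from any trial with $n$ subjects has length of order $(\log n/n)^{1/2}$.

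*defiers; instrumental variable; noncompliance; probability of benefit; symbolic nonparametric bounds*

## 1 Introduction

The probability of benefit, the probability of no harm and the relative treatment effect describe how many people a treatment helps, which an average effect cannot do. Each depends on both potential outcomes of the same person. Randomization with perfect compliance therefore gives only bounds, and these are often very wide (Fan and Park, 2010; Lu et al., 2018, 2020). Point identification is usually obtained by assumption, for example that people select their better outcome (Heckman and Honoré, 1990), or that the relation between the potential outcomes is stable across trials (Wu and Mao, 2025).

Gabriel et al. (2023) computed symbolic bounds for the three measures in two-arm trials with noncompliance and a small number of outcome levels. In their simulations these bounds tended to be wider than those of a perfect trial. Song et al. (2024) characterize the joint distributions compatible with any categorical instrument, so the bounds for given data can be found by linear programming. Boushehrian et al. (2026) show that symbolic bounds need exponentially many terms, even for the average effect. Kamat (2018) and Bai et al. (2026) study what is gained, for fixed data, by assuming that there are no defiers.

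Self-selection can also add information. Tian and Pearl (2000) narrow the bounds for a binary outcome by combining a trial with observational data, and Sakaguchi (2025) does so for general outcomes. In the binary case the bounds can collapse to a point (Mueller and Pearl, 2022), and Dawid and Senn (2023) describe exactly when. Chassang et al. (2012) design trials that make use of the subjects' private information.

To our knowledge, the limits of this phenomenon are unknown. How many arms does it take to identify a measure of benefit on a scale with many levels? How narrow can the bounds be for a continuous outcome? How fast can a confidence interval shrink if it must remain valid under every form of noncompliance?

We answer these questions with explicit constructions and with lower bounds that hold for all trials. The main result is that about $\log_2K$ arms are necessary and sufficient for $K$ outcome levels. For large $K$ this is far too few to identify the joint distribution. It is also exponentially fewer than any trial without defiers requires. The constructions are informative when treatment decisions reflect accurate private forecasts of the outcomes. Their validity does not depend on this, and the analyst never sees the forecasts.

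## 2 Preliminaries

Let $Z$ be the assigned arm, with $L$ possible values, $X\in\{0,1\}$ the treatment received, and $Y$ the outcome. Until Section 3.3, $Y\in\{0,\dots,K-1\}$ with $K\ge2$. The causal diagram is $Z\to X\to Y$, with an unmeasured common cause $U$ of $X$ and $Y$.

Write $C=\{X(z)\}_z$ for a subject's compliance type. The diagram says that $Z$ is independent of $\{C,Y(0),Y(1)\}$, that $X=X(Z)$, and that $Y=Y(X)$. A *model* is any joint law of $\{C,Y(0),Y(1)\}$. It consists of the law $\pi$ of $\{Y(0),Y(1)\}$ and a *compliance rule*, the conditional law of $C$ given $\{Y(0),Y(1)\}$. The observable probabilities are $p_{xy\cdot z}=\operatorname{pr}(X=x,Y=y\mid Z=z)$.

There are *no defiers* if the arms can be ordered so that $X(z)$ is almost surely nondecreasing. We call a type *responsive* unless it is the never-taker or the always-taker type. There are at most $2^L-2$ responsive types, and at most $L-1$ if there are no defiers.

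The estimands are
$$\theta=\operatorname{pr}\{Y(1)>Y(0)\},\qquad \psi=\operatorname{pr}\{Y(1)\ge Y(0)\},\qquad \phi=\theta+\psi-1 .$$
The sharp bounds $\theta^-$ and $\theta^+$ are the infimum and supremum of $\theta$ over all models that reproduce the observable law. The estimand is *identified* if they coincide, and likewise for $\psi$ and $\phi$. The competing models may have any compliance rule, so the analyst is never told the true one.

### 2.1 Previous bounds

In a perfect trial in which both potential outcomes are uniform on $K$ levels, the sharp bounds are $0\le\theta\le1-1/K$ (Lu et al., 2018). With equal continuous marginals they are $0\le\theta\le1$ (Fan and Park, 2010).

For a general instrument, Song et al. (2024) show that $\pi$ is compatible with the data if and only if
$$\pi(A\times B)\le\sum_{y\in A}p_{0y\cdot z}+\sum_{y\in B}p_{1y\cdot z}$$
for all sets $A,B$ and all arms $z$. We need only an elementary relative of this inequality. Give a subject the score $a(Y)$ if untreated and $b(Y)$ if treated. Then in every model and every arm,
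$$E\min\{a(Y(0)),b(Y(1))\}\le E\{(1-X)a(Y)+Xb(Y)\mid Z=z\}\le E\max\{a(Y(0)),b(Y(1))\}.\tag{1}$$

## 3 Novel bounds

All proofs are in the supplementary materials that follow the Discussion.

### 3.1 Bounds for $\theta$

Let $r=\lceil\log_2K\rceil$. For a given $\pi$, let $L_\theta$ be the least number of arms for which some compliance rule makes $\theta$ identified.

**Theorem 1.** *Suppose that $\pi$ gives positive probability to all $K^2$ pairs of outcomes. Then*
$$\log_2(K+1)\le L_\theta\le\lceil\log_2K\rceil+2 .$$
*Among compliance rules with no defiers, the least number of arms is exactly $K$, whether or not the analyst assumes that there are no defiers. The rules that give the two upper bounds do not depend on $\pi$, and they identify $\theta$ at every $\pi$, with or without full support.*

The logarithmic upper bound comes from a symbolic bound with a single term on each side. Fold the outcome scale repeatedly, by setting
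$$f_1(t)=t-2^r,\qquad f_{k+1}(t)=|f_k(t)|-2^{r-k}\quad(k=1,\dots,r-1),$$
and let
$$g(t)=\sum_{k=1}^rf_k(t)+\max\{1,|f_r(t)|\}+2^r-2 .$$
Label the arms $0,\dots,r+1$ and define the scores
$$\begin{aligned}
a_0(y)&=f_1(2y+1), & b_0(y)&=f_1(2y),\\
a_z(y)&=-f_z(2y+1), & b_z(y)&=f_z(2y)\qquad(z=1,\dots,r),\\
a_{r+1}(y)&=-1-\max_{0\le j<K}g(2j),\qquad & b_{r+1}(y)&=-g(2y).
\end{aligned}$$
The *folding rule* treats a subject in arm $z$ exactly when $b_z\{Y(1)\}>a_z\{Y(0)\}$. It treats those who benefit in arm $0$, and everyone in arm $r+1$. Finally, define the observable quantity
$$D=-\sum_{z=0}^{r+1}\sum_{y=0}^{K-1}\{a_z(y)\,p_{0y\cdot z}+b_z(y)\,p_{1y\cdot z}\}.$$

**Result 1.** *In every model with $r+2$ arms, $D\ge0$ and*
$$\operatorname{pr}(X=1\mid Z=0)-D\ \le\ \theta\ \le\ \operatorname{pr}(X=1\mid Z=0)+D.\tag{2}$$
*Moreover, $D=0$ if and only if the folding rule is followed almost surely.*

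Arm $0$ alone cannot show that the treated subjects are those who benefit. The other $r+1$ arms verify this cross-world statement from the data. When $D>0$, the bounds (2) are valid but need not be sharp. They widen at most linearly with the error of the forecasts on which treatment is based.

**Result 2.** *Suppose that the folding rule is applied to unobserved forecasts $\hat Y(0),\hat Y(1)\in\{0,\dots,K-1\}$ in place of the potential outcomes. Then*
$$D\le2(r+1)\,E\{|\hat Y(0)-Y(0)|+|\hat Y(1)-Y(1)|\}.$$

Identification of $\theta$ does not pass through identification of the joint distribution.

**Result 3.** *If $\pi$ has full support and $K\ge2L\ge4$, then no compliance rule identifies $\pi$. In particular, for every $K\ge12$ the folding rule identifies $\theta$ but not $\pi$.*

### 3.2 Bounds for $\psi$ and $\phi$

**Theorem 2.** *Theorem 1 holds with $\psi$ in place of $\theta$, and its two lower bounds also hold for $\phi$. One rule with $2\lceil\log_2K\rceil+3$ arms identifies $\theta$, $\psi$ and $\phi$ together at every $\pi$. So does one rule with $K+1$ arms and no defiers.*

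Symbolic bounds for $\psi$ follow from (2) on replacing the arguments $2y$ and $2j$ in the scores by $2y+2$ and $2j+2$, and leaving $2y+1$ unchanged.

### 3.3 Bounds for a continuous outcome

Now let $Y\in[0,1]$, if necessary after a known strictly increasing transformation, which leaves the estimands unchanged. Suppose that the true law has a density satisfying
$$0<m\le\pi(u,v)\le M<\infty\qquad(0\le u,v\le1).\tag{3}$$
Then $\theta=\psi$. Condition (3) describes the population in which we evaluate the bounds. The analyst does not assume it.

**Theorem 3.** *Suppose that (3) holds.*

*(a) For every compliance rule with $L$ arms, both $\theta-\theta^-$ and $\theta^+-\theta$ are at least $m/\{2(2^L-1)\}$. If there are no defiers, both are at least $m/(2L)$, even when the analyst assumes that there are none.*

*(b) For $L\ge3$ there is a rule with $\theta-\theta^-\le2M\,2^{-L}$, and a rule with no defiers and $\theta-\theta^-\le M/(2L)$. There are corresponding rules for $\theta^+-\theta$. With $2L-1$ arms there is a rule with $\theta^+-\theta^-\le4M\,2^{-L}$. None of these rules depends on $\pi$.*

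Consider independent uniform potential outcomes. The best distance from a bound to the truth is then determined to within a factor of four, and without defiers it is exactly $1/(2L)$. Part (a) also shows that intersecting the sharp two-arm bounds over all pairs of arms always leaves a width of at least $1/3$. The bounds that use all the arms at once can be arbitrarily narrow.

### 3.4 Confidence intervals

Suppose that we observe $n\ge4$ independent copies of $(Z,X,Y)$, with known assignment probabilities. Fix $0<\alpha<1/2$. An interval is *honest* if it covers $\theta$ with probability at least $1-\alpha$ in every model with the given arms.

**Theorem 4.** *There are constants $c_1,c_2>0$, depending only on $\alpha$, such that the following hold under (3).*

*(a) For any finite number of arms, any assignment probabilities and any compliance rule, every honest interval has expected length at least*
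$$c_1m\,(\log n/n)^{1/2}.$$

*(b) Suppose that whoever chooses the treatment has forecasts $\hat Y(x)\in[0,1]$ with $|\hat Y(x)-Y(x)|\le\eta\le1/2$ for $x=0,1$. There are a trial with at most $2(n\log n)^{1/2}$ arms, a way of choosing treatment from the forecasts, and an honest interval, none depending on $\pi$, for which the expected length is at most*
$$c_2M\{(\log n/n)^{1/2}+\eta\log(1/\eta)\}.$$

The last term is zero when $\eta=0$. The optimal length over all imperfect trials is therefore of order $(\log n/n)^{1/2}$, and no instrument achieves $n^{-1/2}$. The interval in (b) is given explicitly in Section S4. It keeps its coverage if the forecasts are poor or are ignored.

## 4 Numerical example

Table 1 gives the scores for $K=8$, which requires five arms. Under the folding rule:

- arm 0 treats those who benefit;
- arm 1 treats those with $Y(0)+Y(1)\ge8$;
- arm 2 treats those whose outcomes lie far from the middle of the scale;
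- arm 3 repeats the pattern of arm 2 at half the scale;
- arm 4 treats everyone.

**Table 1.** Scores $a_z(y),b_z(y)$ for an eight-level outcome.

| $z$ | $y=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| 0 | −7, −8 | −5, −6 | −3, −4 | −1, −2 | 1, 0 | 3, 2 | 5, 4 | 7, 6 |
| 1 | 7, −8 | 5, −6 | 3, −4 | 1, −2 | −1, 0 | −3, 2 | −5, 4 | −7, 6 |
| 2 | −3, 4 | −1, 2 | 1, 0 | 3, −2 | 3, −4 | 1, −2 | −1, 0 | −3, 2 |
| 3 | −1, 2 | 1, 0 | 1, −2 | −1, 0 | −1, 2 | 1, 0 | 1, −2 | −1, 0 |
| 4 | −16, −6 | −16, −3 | −16, −2 | −16, −3 | −16, −6 | −16, −7 | −16, −10 | −16, −15 |

For a subject with $\{Y(0),Y(1)\}=(2,5)$, the best available scores sum to $2+3+1+1-7=0$. For $(7,2)$ they sum to $7-4+0-1-2=0$. The sum is zero for all 64 pairs. Hence the five observed mean scores can sum to zero only if almost everyone takes the higher score in every arm.

With independent uniform potential outcomes, a perfect trial gives $0\le\theta\le7/8$, and this trial gives $\theta=7/16$. For a scale with 100 levels and full support, Theorem 1 shows that nine arms suffice and six do not. Without defiers, 100 are needed.

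## 5 Discussion

The instrumental variable assumptions alone can identify measures of benefit, on any ordinal scale and at any joint distribution. What they deliver depends on the variety of compliance behaviour. Without defiers each new arm can add only one compliance type, whereas in general it can double their number. The folding rule shows that essentially all of this doubling can be exploited, although the types are never observed.

Our lower bounds apply to every trial. The constructions show what is possible, and they are not a description of typical noncompliance. They are informative only when treatment decisions carry information about the outcomes. This is unavoidable, since an instrument cannot improve on a perfect trial in which $U$ is recorded. The scores could in principle be offered as payments to informed decision makers, provided that the payments affect outcomes only through treatment.

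Some gaps remain. We have determined $L_\theta$ only to within two arms. For $\phi$, and for the two-sided width in Theorem 3, the numbers of arms in our upper and lower bounds differ by a factor of about two. We also do not know how few arms can attain the rate in Theorem 4.

## Supplementary materials

Several ideas below come from other subjects. Repeated folding is used to obtain exponential accuracy by Ben-Tal and Nemirovski (2001) and Yarotsky (2017). The counting in Section S2 is a fooling-set argument (Kushilevitz and Nisan, 1997). The shifted quantile coupling in Section S3 is that of Rüschendorf (1982). The logarithm in Section S5 is related to the growth of the norm of triangular truncation (Kwapień and Pełczyński, 1970).

### S1 Proofs of Results 1–3

**Lemma 1.** *For integers $s,t\in[0,2^{r+1}]$ with $s$ odd,*
$$\max\{f_1(s),f_1(t)\}+\sum_{k=1}^r\max\{-f_k(s),f_k(t)\}=g(t).$$

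*Proof.* By induction, $|f_k(t)|\le2^{r+1-k}$. Also $f_k(t)$ has the parity of $t$, because every number subtracted in the recursion is even. Applied to $s$, these two facts give $|f_r(s)|=1$.

For real $x,y$,
$$\max(x,y)+\max(-x,y)=y+\max(|x|,|y|),$$
as one checks in the three cases $y\ge|x|$, $|y|\le|x|$ and $y\le-|x|$. Put $e_k=\max\{f_k(s),f_k(t)\}$. Then
$$e_k+\max\{-f_k(s),f_k(t)\}=f_k(t)+\begin{cases}2^{r-k}+e_{k+1},&k<r,\\ \max\{1,|f_r(t)|\},&k=r.\end{cases}$$
Sum over $k$. The terms $e_2,\dots,e_r$ cancel, and $\sum_{k=1}^{r-1}2^{r-k}=2^r-2$. ∎

*Proof of Result 1.* Lemma 1 with $s=2i+1$ and $t=2j$ gives
$$\sum_{z=0}^{r+1}\max\{a_z(i),b_z(j)\}=0\qquad(0\le i,j<K).\tag{4}$$
Each difference $a_z(i)-b_z(j)$ is a nonzero integer. This follows from parity for $z\le r$, and from the definition for $z=r+1$.

Let $X^*(z)$ be the treatment prescribed by the folding rule. In arm $z$, a subject receives the larger of their two scores if $X(z)=X^*(z)$, and the smaller otherwise. Since $Z$ is independent of $\{C,Y(0),Y(1)\}$, equation (4) gives
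$$D=\sum_zE\big[\,|a_z\{Y(0)\}-b_z\{Y(1)\}|\,1\{X(z)\ne X^*(z)\}\big]\ \ge\ \sum_z\operatorname{pr}\{X(z)\ne X^*(z)\}.\tag{5}$$
Thus $D\ge0$, with equality exactly when the rule is followed almost surely. Since $X^*(0)=1\{Y(1)>Y(0)\}$,
$$|\operatorname{pr}(X=1\mid Z=0)-\theta|\le\operatorname{pr}\{X(0)\ne X^*(0)\}\le D.\qquad∎$$

*Proof of Result 2.* Everyone is treated in arm $r+1$, so that arm contributes nothing to (5). In any other arm, taking the larger forecast score loses at most
$$|a_z\{\hat Y(0)\}-a_z\{Y(0)\}|+|b_z\{\hat Y(1)\}-b_z\{Y(1)\}|.$$
Each $f_k$ is 1-Lipschitz, so these scores are 2-Lipschitz in $y$. Sum over the $r+1$ arms. ∎

*Proof of Result 3.* Hold the compliance rule fixed, so that the observable probabilities are linear in $\pi$. Perturbations of $\pi$ with total mass zero form a space of dimension $K^2-1$. Their images lie in a space of dimension $L(2K-1)$, which is smaller when $K\ge2L\ge4$. Some nonzero perturbation therefore leaves the data unchanged, and by full support a small multiple of it can be added to $\pi$.

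It remains to check that $K\ge2(r+2)$ for $K\ge12$. For $12\le K\le16$ we have $r=4$. For $r\ge5$ we have $K>2^{r-1}\ge2(r+2)$. ∎

### S2 Proofs of Theorems 1 and 2

The observable law depends on a model only through the laws of $\{C,Y(0)\}$ and $\{C,Y(1)\}$. It does not involve $Y(1)$ for never-takers or $Y(0)$ for always-takers. The following operations therefore preserve the data:

1. recoupling $Y(0)$ and $Y(1)$ within a type;
2. changing $Y(1)$ for never-takers, or $Y(0)$ for always-takers.

Neither operation changes the law of $C$, so both preserve the absence of defiers.

*Lower bounds.* Suppose that $\theta$ or $\phi$ is identified. By full support, for each $i=0,\dots,K-2$ we can choose a type $c_i$ that has positive probability jointly with the outcome pair $(i,i+1)$.

If $c_i$ were the never-taker type, we could move mass from $(i,i+1)$ to $(i,i)$. If it were the always-taker type, we could move mass to $(i+1,i+1)$. If $c_i=c_k$ with $i<k$, we could move equal masses within that type from $(i,i+1)$ and $(k,k+1)$ to $(i,k+1)$ and $(k,i+1)$. The last pair does not benefit, because $i+1\le k$.

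Each of these changes preserves the data and strictly decreases both $\theta$ and $\phi$. Hence the $c_i$ are $K-1$ distinct responsive types. This gives $K-1\le2^L-2$ in general, and $K-1\le L-1$ without defiers.

*Upper bounds for $\theta$.* Under the folding rule $D=0$. By Result 1, every model that reproduces the data then has $\theta=\operatorname{pr}(X=1\mid Z=0)$.

Without defiers, use the rule $X(z)=1\{Y(0)<z\}$ for $z=0,\dots,K-1$. Consider any model that reproduces the resulting data. Nobody is treated in arm 0, so the model has the true law of $Y(0)$. In arm $z$, all untreated subjects have $Y(0)\ge z$, and their proportion equals $\operatorname{pr}\{Y(0)\ge z\}$. The model must therefore follow the same rule almost surely, and
$$\operatorname{pr}\{Y(0)<z,\,Y(1)=j\}=p_{1j\cdot z}.$$
Taking differences in $z$ determines $\pi(i,j)$ for all $i\le K-2$. These cells include every pair that benefits, so $\theta$ is identified.

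*The other estimands.* Exchanging the treatment labels turns $\theta$ into $1-\psi$ and preserves the absence of defiers. This proves Theorem 1 for $\psi$.

Lemma 1 also applies with $t=2j+2$, because $2j+2\le2^{r+1}$. Arm 0 then treats exactly those with $Y(1)\ge Y(0)$, and the proof of Result 1 identifies $\psi$. Both folding rules treat everyone in their last arm, so they can share that arm. Together they use $2r+3$ arms and identify $\theta$, $\psi$ and $\phi=\theta+\psi-1$. Without defiers, adding the arm $z=K$ to the rule $X(z)=1\{Y(0)<z\}$ identifies all of $\pi$. ∎

### S3 Proof of Theorem 3

*Part (a).* Suppose that there are at most $T$ responsive types, and let $\delta=1/(T+1)$. For each type $c$, let $\nu_c$ be the measure on $[0,1]^2$ with density
$$m\,1\{0<v-u<\delta\}\operatorname{pr}\{C=c\mid Y(0)=u,Y(1)=v\}.$$
By (3), $\nu_c$ is part of the population of type $c$. All of this part benefits, and the masses of the $\nu_c$ sum to $m(\delta-\delta^2/2)$. We alter only this part, using the operations of Section S2.

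For never-takers replace $v$ by $u/2$, and for always-takers replace $u$ by $(1+v)/2$. Almost all of these subjects are now harmed.

For a responsive type, let $\omega$ be the mass of $\nu_c$, and let $F_0,F_1$ be its continuous marginal distribution functions. For every $t$,
$$F_0(t)-F_1(t)=\nu_c(u\le t<v)\le m\delta^2/2.$$
Fix $d>m\delta^2/2$. If $\omega\le d$, leave $\nu_c$ unchanged. Otherwise let $s$ have Lebesgue measure on $(0,\omega)$, and pair
$$v=F_1^{-1}(s),\qquad u=F_0^{-1}\{(s+d)\bmod\omega\}.$$
This preserves both marginals. For $s<\omega-d$ we have $F_1(u)\ge s+d-m\delta^2/2>s=F_1(v)$, so $u>v$. In either case, all of $\nu_c$ except for mass at most $d$ is now harmed.

Letting $d$ decrease to $m\delta^2/2$ gives
$$\theta-\theta^-\ge m(\delta-\delta^2/2)-Tm\delta^2/2=\frac{m}{2(T+1)}.$$
The same argument with the treatment labels exchanged turns harm into benefit, and gives the same bound for $\theta^+-\theta$. Take $T=2^L-2$, or $T=L-1$ without defiers.

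*Part (b).* Divide $[0,1]$ into $K$ equal bins, with index $\iota(y)=\min(\lfloor Ky\rfloor,K-1)$. Put $I=\iota\{Y(0)\}$ and $J=\iota\{Y(1)\}$. In every model,
$$\operatorname{pr}(J>I)\le\theta\le\operatorname{pr}(J\ge I).\tag{6}$$
In the true model, each difference in (6) is the probability of $K$ triangles of area $1/(2K^2)$, and so is at most $M/(2K)$.

The binned outcome obeys the same causal diagram. The rules of Section S2 therefore identify either end of (6) with $L$ arms, taking $K=2^{L-2}$ in general and $K=L$ without defiers. With $K=2^{L-2}$, both ends are identified by $2L-1$ arms. ∎

### S4 Proof of Theorem 4(b)

For integers $k$, let $w(k)=2^{-\lceil\log_2k\rceil}$ if $k\ge1$, and $w(k)=0$ otherwise. On the positive integers, $w$ is nonincreasing and $w(k)\le1/k$.

**Lemma 2.** *For all integers $i,j$,*
$$\sum_{t\in\mathbb Z}\min\{w(t-i+1),w(j-t+1)\}=1\{i\le j\}.$$

*Proof.* Only $i\le t\le j$ contribute. For $q=j-i+1\ge1$, the sum is $S(q)=\sum_{k=1}^qw\{\max(k,q+1-k)\}$, and $S(1)=1$. Passing from $q-1$ to $q$ adds two copies of $q$ to the list of arguments and removes one copy of $\lceil q/2\rceil$. Since $w(\lceil q/2\rceil)=2w(q)$ for $q\ge2$, we have $S(q)=S(q-1)$. ∎

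*The trial and the interval.* Let $K=\lfloor\min\{(n\log n)^{1/2},1/\eta\}\rfloor$, which is at least 2, and define $\iota,I,J$ as in Section S3. Use $2K$ equally likely arms $(t,+)$ and $(t,-)$, for $t=0,\dots,K-1$.

In arm $(t,+)$, give the penalty $w\{t-\iota(Y)+1\}$ to an untreated subject and $w\{\iota(Y)-t+1\}$ to a treated subject. In arm $(t,-)$, exchange the two formulas. Let $W^+$ be $2K$ times the penalty in the $+$ arms and zero in the others, and define $W^-$ in the same way. By (1), Lemma 2 and (6), every model satisfies
$$EW^+\ge\operatorname{pr}(I\le J)\ge\theta,\qquad EW^-\ge\operatorname{pr}(J\le I)\ge1-\theta .$$

We use Theorem 4 of Maurer and Pontil (2009). For $n$ independent copies of a variable $W\in[0,1]$, with sample mean $\bar W$ and unbiased sample variance $V$, it states that with probability at least $1-\gamma$,
$$EW\le\bar W+\Big\{\frac{2V\log(2/\gamma)}{n}\Big\}^{1/2}+\frac{7\log(2/\gamma)}{3(n-1)}.$$
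Apply it to $W^\pm/(2K)$ with $\gamma=\alpha/2$. It shows that $[1-B^-,B^+]$ is honest, where
$$B^\pm=\bar W^\pm+\Big\{\frac{2V^\pm\log(4/\alpha)}{n}\Big\}^{1/2}+\frac{14K\log(4/\alpha)}{3(n-1)}$$
and $V^\pm$ is the sample variance of $W^\pm$. The interval is empty if its ends cross.

*The length.* Since $\eta\le1/K$, each forecast bin is within one of the true bin. For each treatment, the decision maker computes the largest penalty over the three integers within one of its forecast bin, and chooses the treatment for which this is smaller.

Define $w^*(k)=\max_{|l-k|\le2}w(l)$. The realized penalty $R_t$ in arm $(t,+)$ satisfies
$$R_t\le\min\{w^*(t-I+1),\,w^*(J-t+1)\}.\tag{7}$$
Here $w^*(k)$ equals $0$ for $k\le-2$, equals $1$ for $-1\le k\le3$, and equals $w(k-2)$ for $k\ge3$. In particular, $w^*(k)\le7/(k+4)$ for $k\ge-1$.

Put $\Delta=J-I$. The two arguments in (7) sum to $\Delta+2$. Hence all $R_t$ vanish if $\Delta<-4$, and otherwise $R_t\le14/(\Delta+10)$. By Lemma 2, the values of $t$ for which both arguments are at least 3 contribute at most 1 in total. At most eight other values of $t$ contribute. For $\Delta\ge-4$ it follows that
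$$\sum_tR_t\le1+\frac{112}{\Delta+10}\le20,\qquad\sum_tR_t^2\le\frac{280}{\Delta+10}.$$

By (3), each value of $\Delta$ has probability at most $M/K$. Also $\operatorname{pr}(\Delta\ge1)\le\theta$. Writing $\lesssim$ for inequality up to a constant that depends only on $\alpha$, we obtain
$$EW^+-\theta=E\sum_tR_t-\theta\lesssim\frac{M\log K}{K},\qquad E(W^+)^2=2K\,E\sum_tR_t^2\lesssim M\log K .$$
The same bounds hold for $W^-$, with $1-\theta$ in place of $\theta$. Both $E|\bar W^\pm-EW^\pm|$ and $E(V^\pm/n)^{1/2}$ are at most $\{E(W^\pm)^2/n\}^{1/2}$. The expected length therefore satisfies
$$E(B^++B^--1)_+\lesssim\frac{M\log K}{K}+\Big(\frac{M\log K}{n}\Big)^{1/2}+\frac Kn .$$
Since $M\ge1$, the choice of $K$ gives the stated bound. ∎

### S5 Proof of Theorem 4(a)

We perturb $\pi$, and then show that in every arm a change of compliance behaviour nearly hides the perturbation. For an integer $N\ge2$, let
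$$H(u,v)=\sum_{k=1}^N\sin\{2\pi k(v-u)\}.$$
In $2\pi$ the symbol has its usual numerical meaning, so in this section we write $\pi_0$ for the true density. We have $|H|\le N$, and $H$ integrates to zero in each variable. Thus $\pi_1=\pi_0+(m/N)H$ is a probability density. Since $\int_0^1(1-x)\sin(2\pi kx)\,dx=1/(2\pi k)$, its probability of benefit $\theta_1$ satisfies
$$\theta_1-\theta=\frac mN\sum_{k=1}^N\frac1{2\pi k}\ge\frac{m\log N}{2\pi N}.\tag{8}$$

Let $\kappa=1+(1+2\log N)^{1/2}$, and let $\|\cdot\|$ denote the Lebesgue $L^2$ norm.

**Lemma 3.** *Let $a,b\in L^2[0,1]$ and $\mu(u,v)=\min\{a(u),b(v)\}$. For every square-integrable $\tau\ge\mu$,*
$$\int H\mu\le\int(\tau-\mu)+\kappa\|\tau\|.$$

*Proof.* For a measurable set $A$, write $|A|$ for its measure and $\hat A_k=\int_Ae^{2\pi\mathrm iku}\,du$. The integral of $H$ over $A\times B$ is the imaginary part of $\sum_{k=1}^N\hat B_k\overline{\hat A_k}$. The Cauchy–Schwarz and Bessel inequalities bound it in absolute value by $(|A||B|)^{1/2}$. Together with $|H|\le N$, this gives
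$$\Big|\int_{A\times B}H\Big|\le x\,h(x),\qquad x=|A||B|,\quad h(x)=\min(N,x^{-1/2}).\tag{9}$$
The function $h$ is nonincreasing, and $\int_0^1h^2=1+2\log N$.

Write $\mu=\mu_+-\mu_-$. For $s>0$, the set $\{\mu>s\}$ is a product set. Call its area $\lambda(s)$, and let $\mu^*$ be the decreasing rearrangement of $\mu_+$ on $[0,1]$. By (9),
$$\int H\mu_+\le\int_0^\infty\!\!\int_0^{\lambda(s)}h(x)\,dx\,ds=\int_0^1h\mu^*\le\|h\|\,\|\mu_+\|\le(\kappa-1)\|\tau\|,$$
where the last step uses $\mu_+\le|\tau|$.

The set $\{\mu<-s\}$ is $(A\times[0,1])\cup([0,1]\times B)$, with $A=\{a<-s\}$ and $B=\{b<-s\}$. Because $H$ integrates to zero in each variable, its integral over this set is $-\int_{A\times B}H$. In absolute value this is at most $\max(|A|,|B|)$, and hence at most the area of the set. Integrating over $s$ gives
$$\Big|\int H\mu_-\Big|\le\int\mu_-\le\int(\tau-\mu)+\int|\tau|\le\int(\tau-\mu)+\|\tau\|.$$
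Adding the two bounds proves the lemma. ∎

*Hiding the perturbation in one arm.* Fix an arm, and let $\sigma(u,v)$ be the true probability of treatment in it, given the potential outcomes. The observed density of $(X,Y)$ in this arm is
$$p(0,u)=\int\pi_0(1-\sigma)\,dv,\qquad p(1,v)=\int\pi_0\,\sigma\,du .$$
Let $\mathcal Q$ be the set of observed densities obtained from $\pi_1$ as the treatment probability ranges over all measurable functions into $[0,1]$. Put $\rho=\kappa/N$ and $\mathcal B=\{p+p^{1/2}\xi:\|\xi\|\le\rho\}$. Both sets are convex and weakly compact in $L^2(\{0,1\}\times[0,1])$, since each is the image of a closed bounded convex subset of a Hilbert space under a continuous affine map.

We claim that they intersect. If not, strict separation gives a square-integrable $\zeta$, with $\zeta(0,\cdot)=a$ and $\zeta(1,\cdot)=b$, such that
$$\min_{q\in\mathcal Q}\int\zeta q>\int\zeta p+\rho\Big(\int\zeta^2p\Big)^{1/2}.\tag{10}$$
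The left side is $\int\pi_1\mu$, where $\mu(u,v)=\min\{a(u),b(v)\}$. Put $\tau=(1-\sigma)a+\sigma b$, so that $\tau\ge\mu$ and $\int\zeta p=\int\pi_0\tau$. By Jensen's inequality, (3) and $m\le1$,
$$\int\zeta^2p\ge\int\pi_0\tau^2\ge m^2\|\tau\|^2 .$$
Thus (10) implies
$$\frac mN\int H\mu>\int\pi_0(\tau-\mu)+\rho m\|\tau\|\ge\frac mN\Big\{\int(\tau-\mu)+\kappa\|\tau\|\Big\},$$
which contradicts Lemma 3. Hence some treatment probability, combined with $\pi_1$, gives an observed density $q=p+p^{1/2}\xi$ with $\|\xi\|\le\rho$. Its chi-squared divergence from $p$ is at most $\rho^2$.

*Conclusion.* Choose such a treatment probability in each arm, and draw the $X(z)$ independently given the potential outcomes. This defines a model with probability of benefit $\theta_1$. The chi-squared divergence for one observation of $(Z,X,Y)$ is an average over the arms, so it is at most $\rho^2$. The total variation distance between the two laws of the sample is then at most $\tfrac12\{\exp(n\rho^2)-1\}^{1/2}$.

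Take $N=\lceil\Gamma(n\log n)^{1/2}\rceil$ with $\Gamma\ge1$. Since $\kappa^2\le4+4\log N$ and $N\le2\Gamma n$,
$$n\rho^2\le\{8+4\log(2\Gamma)\}/\Gamma^2 .$$
Choose $\Gamma$, depending only on $\alpha$, so that the total variation distance is at most $(1-2\alpha)/2$. Under the true model, an honest interval then contains both $\theta$ and $\theta_1$ with probability at least $(1-2\alpha)/2$. Finally, $n^{1/2}\le N\le2\Gamma(n\log n)^{1/2}$, so (8) gives
$$\theta_1-\theta\ge\frac{m}{8\pi\Gamma}\Big(\frac{\log n}{n}\Big)^{1/2}.$$
The result follows with $c_1=(1-2\alpha)/(16\pi\Gamma)$. ∎
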